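# The ladle estimator in growing dimension, with exact thresholds for principal components

Claude

*Autonomous unpublished manuscript*

## 1 Statement of the problem

**The problem** A symmetric $p\times p$ matrix $\hat M$ is computed from an i.i.d. sample $U_1,\ldots,U_n$. Its first $d$ eigenvalues reflect structure in the population, the others reflect noise, and $d$ is unknown. We keep three examples in view.

- **Principal component analysis (PCA).** $\hat M$ is the sample covariance matrix of $X$, and $d$ eigenvalues of $\operatorname{var}(X)$, called spikes, stand above the rest.
- **Canonical correlation analysis (CCA).** The order $d$ is the rank of the cross-covariance matrix $\Sigma_{XY}$, and we take $\hat M=\hat\Sigma_{XY}\hat\Sigma_{XY}^{\mathsf T}$.
- **Sliced inverse regression (SIR; Li, 1991).** $\hat M=\sum_h\hat p_h(\bar X_h-\bar X)(\bar X_h-\bar X)^{\mathsf T}$, where $\hat p_h$ and $\bar X_h$ are the sample proportion and the mean of $X$ in the $h$th slice of $Y$.

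Luo & Li (2016) proposed the ladle estimator of $d$. Their Theorem 2 proves its consistency when $p$ and the target matrix are fixed. Here we let $p\to\infty$, keep $d\ge1$ fixed, and obtain three results.

- **General matrices.** For asymptotically linear statistics whose noise is spread over many directions, the ladle is consistent when the signals are of comparable size and dominate the sampling and bootstrap errors. Neither bootstrap consistency in distribution nor uniform integrability is needed (Theorem 2).
- **The exact threshold of the ladle in PCA.** Let $p/n\to\gamma\in(0,\infty)$, with independent sub-Gaussian standardized coordinates, unit noise variance and spikes of comparable size. Searching up to order $\lfloor p/\log p\rfloor$, the ladle succeeds when the weakest spike exceeds $\gamma\log n/\log\log n$ by a fixed factor. It fails when that spike is smaller by a fixed factor (Theorem 5).
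- **A ladle that reaches the optimal threshold.** In the same model, deleting a vanishing fraction of the sample in place of bootstrapping lowers the threshold to $1+\sqrt\gamma$ (Theorem 4 and Corollary 2). For Gaussian data no estimator has a lower threshold.

Both PCA results are proved for an unknown, nonspherical noise covariance with a regular spectral edge. Consistency always means $\operatorname{pr}(\hat d=d)\to1$. We do not revisit the almost sure statement of Luo and Li for fixed $p$.

## 2 Previous solutions I: eigenvalue methods

- **Tests and penalized criteria.** Sequential tests (Bura & Yang, 2011) and BIC-type criteria (Zhu, Miao & Peng, 2006) apply to many choices of $\hat M$. They require a null distribution or a penalty matched to the noise level.
- **Edge methods for PCA.** When $p/n\to\gamma$, a spike produces a separated sample eigenvalue only above a critical value, which is $1+\sqrt\gamma$ for unit white noise (Baik, Ben Arous & Péché, 2005; Bai & Yao, 2012). Passemier & Yao (2012) count such eigenvalues through their gaps. Ding, Hu & Xie (2026) use a bias-corrected multiplier bootstrap for the edge.
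- **Pros and cons of edge methods.** Pros: they can work down to the critical value, and we claim no lower threshold than theirs. Cons: they are calibrated to the fluctuations of the edge, and they leave open what the variation of eigenvectors can detect.

## 3 Previous solutions II: the ladle plot and its relatives

Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ be the eigenvalues of $\hat M$, and let $\hat B_k$ hold its first $k$ eigenvectors. Ties are broken by a fixed measurable rule. Let $B^*_{k,i}$ be the same matrix for the $i$th of $n$ independent resamples. Following Ye & Weiss (2003), put $f_n^0(0)=0$ and
$$f_n^0(k)=n^{-1}\sum_{i=1}^n\{1-|\det(\hat B_k^{\mathsf T}B^*_{k,i})|\}.$$
Given a search limit $K$ with $d<K<p$, the ladle estimator $\hat d$ minimizes
$$g_n(k)=\frac{f_n^0(k)}{F}+\frac{\hat\lambda_{k+1}}{L},\qquad F=\sum_{j=0}^Kf_n^0(j),\quad L=\sum_{j=1}^{K+1}\hat\lambda_j,$$
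over $0\le k\le K$. The full plot has $K=p-1$, and $K=\lfloor p/\log p\rfloor$ is customary for large $p$. We call $\hat d$ the *bootstrap ladle* when the resamples are ordinary bootstrap samples, as in Luo & Li (2016).

- **Pros and cons of the bootstrap ladle.** Pros: no null distribution or noise level is required. Cons: the existing proof needs a bootstrap that reproduces the law of $\hat M$. For covariance spectra this fails in high dimensions (El Karoui & Purdom, 2016), where large resampling weights create large eigenvalues of their own (Yu, Zhao & Zhou, 2024; Xie, 2026). We know of no earlier consistency theorem for the ladle with growing $p$.
- **Other uses of eigenvectors.** Predictor augmentation (Luo & Li, 2021) appends artificial noise variables. Radojičić & Virta (2025) show that it can fail when $p$ is proportional to $n$, and they modify it for that setting. Lee & Chen (2024) compare eigenspaces from two halves of the sample, and Chandak & Yun (2026) study selection by subspace alignment. Halving the sample has a cost: it raises the critical value to $1+\sqrt{2\gamma}$.

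## 4 New method: the deletion ladle

Let $D$ be the set of observations that a resample omits. Our analysis rests on the following observation.

> **The eigenvectors of a resample are independent of the observations in $D$. The noise eigenvectors of $\hat M$ are fitted to all observations, including those in $D$. In high dimensions this forces the two apart.**

Omitting observations is therefore the useful part of the bootstrap. Repeating them is harmful, since some observations appear about $\log n/\log\log n$ times and can mask the signal. This suggests the following procedure.

- Choose an integer $m\asymp n/(\log n)^{1/4}$.
- Form each resample by deleting $m$ observations chosen uniformly at random, as in the jackknife of Shao & Wu (1989).
- Minimize $g_n$ as before. We call the result the *deletion ladle*.

We also consider a Ye–Weiss rule that uses the same resamples and no eigenvalues:
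$$\tilde d=\max\{k\le K:f_n^0(k)\le1/2\}.$$

## 5 Asymptotic theory for general matrices

This section concerns the bootstrap ladle. All distributions may depend on $n$. We use the following notation.

- $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive constants.
- $M$ is positive semidefinite of rank $d$, with nonzero eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$.
- In the *symmetric case*, $M=A$, $\hat M=\hat A$, $s_j=\lambda_j$ and $\hat s_j=\hat\lambda_j$.
- In the *product case*, $M=AA^{\mathsf T}$, $\hat M=\hat A\hat A^{\mathsf T}$, $s_j=\lambda_j^{1/2}$ and $\hat s_j=\hat\lambda_j^{1/2}$.
- A star marks a quantity computed from one resample.

We make three assumptions.

- **Linearity.** $\hat A=A+E_nH+R_n$, where $E_nH=n^{-1}\sum_iH(U_i)$ and $EH(U)=0$. Moreover $\alpha_n^2=E\|E_nH\|^2\in(0,\infty)$ and $\|R_n\|=o_P(\alpha_n)$.
- **Spread of the noise.** $\operatorname{pr}(\hat s_{d+1}\ge c\alpha_n)\to1$ and $\omega_n=o(\alpha_n)$. Here $\omega_n$ is the supremum, over nonrandom orthogonal projections $P$ of rank $K$, of $E\|P(E_nH)P\|$ in the symmetric case and of $E\|PE_nH\|$ in the product case.
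- **Signal strength.** $s_1=O(s_d)$, $K\alpha_n=o(s_d)$ and $\|A^*-A\|=o_P(s_d)$.

The first theorem bounds the eigenvector variation from below without any assumption on the law of $M^*$.

**Theorem 1** *Under linearity and spread of the noise, $\{\min_{d<k\le K}f_n^0(k)\}^{-1}=O_P(1)$.*

**Theorem 2** *Under all three assumptions, the bootstrap ladle is consistent.*

For CCA and SIR the assumptions can be checked without normality.

**Corollary 1** *Let $p\to\infty$, $\|\operatorname{var}(X)\|\le C$, and $\|X-EX\|^2/p\to\sigma^2>0$ in $L_1$. Let $K>d$ and the law of $Y$ be fixed. Let $\hat M$ be either*

*(i) the SIR matrix with $q\ge d+2$ fixed slices of positive probability, or*

*(ii) the CCA matrix for a bounded $Y\in\mathbb R^q$ with $q>d$ and nonsingular covariance,*

*and let $M$ be its population version. If $\lambda_1=O(\lambda_d)$ and $n\lambda_d/p\to\infty$, then the bootstrap ladle is consistent.*

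For signals of constant size this allows every diverging $p=o(n)$. That is also the range in which SIR estimates its directions consistently (Lin, Zhao & Liu, 2018).

## 6 Asymptotic theory for principal components

In this section $\hat M$ is the centered sample covariance matrix with divisor $n$, $p/n\to\gamma\in(0,\infty)$, and $K=\lfloor p/\log p\rfloor$. Further:

- $\Sigma=\operatorname{var}(X)$ has eigenvalues $\ell_1\ge\cdots\ge\ell_p$, with $c\le\ell_p\le\ell_{d+1}\le C$;
- $Z=\Sigma^{-1/2}(X-EX)$;
- $\Delta=1-\hat\lambda_{d+1}/\hat\lambda_d$ is the relative gap at $d$.

The next two assumptions do not require $Z$ to have independent coordinates.

- **Moments.** $E(u^{\mathsf T}Z)^4\le C$ for all unit vectors $u$. For some fixed $a\in(0,1]$, $\operatorname{var}(Z^{\mathsf T}QZ)\le Cn^{2-a}\|Q\|^2$ for all real symmetric $Q$.
- **Crowding.** There are numbers $e_n\in[c,C]$ such that $\max_{d<j\le K+1}|\hat\lambda_j-e_n|=o_P\{(\log n)^{-5/8}\}$.

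**Theorem 3** *(a) Under these two assumptions, $\min_{d<k\le K}f_n^0(k)\to1$ in probability, both for the bootstrap and for deletion.*

*(b) For deletion, and for every data set with $\hat\lambda_d>\hat\lambda_{d+1}$,*
$$E\{f_n^0(d)\mid\text{data}\}\le\frac{4dm}{(n-1)\Delta^2}.$$

Thus deleting a vanishing fraction of the data leaves a separated signal space almost fixed, while the variation beyond $d$ becomes as large as possible. Part (a) is related to the noise sensitivity of the top eigenvector under resampling of matrix entries (Bordenave, Lugosi & Zhivotovskiy, 2020; Wang, 2022). Here whole observations are omitted, and about $p/\log p$ eigenspaces are treated at once.

**Theorem 4** *Suppose the moment and crowding assumptions hold, and $(\log n)^{1/12}\Delta\to\infty$ in probability. Then $\tilde d$ is consistent. If also $\ell_1=O(K\ell_d)$, then the deletion ladle is consistent.*

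To express this in population terms, let $\Sigma_0$ have the eigenvectors of $\Sigma$ and the eigenvalues $\tau_j=\min(\ell_j,\ell_{d+1})$. The critical value $\theta_n>\ell_{d+1}$ is defined by
$$n^{-1}\sum_{j=1}^p\frac{\tau_j^2}{(\theta_n-\tau_j)^2}=1 .$$
We call the model *regular* if $\theta_n\ge\ell_{d+1}+c$ and the coordinates of $Z$ are independent with uniformly bounded sub-Gaussian norms. The first requirement is the usual regular edge condition. It holds when $\Sigma_0=I$, for which $\theta_n=1+\sqrt{p/n}$.

**Corollary 2** *In a regular model, let $\ell_d\ge\theta_n+\varepsilon$ for a fixed $\varepsilon>0$. Then $\tilde d$ is consistent. If also $\ell_1=O(K\ell_d)$, then the deletion ladle is consistent.*

Neither estimator uses $\Sigma_0$ or $\theta_n$. The threshold cannot be lowered for Gaussian data with $\Sigma_0=I$. Indeed, fix $\ell_d\in(1,1+\sqrt\gamma)$ and reveal the first $d-1$ eigenvectors. The model with a uniformly random $d$th eigenvector is contiguous to the model without that spike (Onatski, Moreira & Hallin, 2013). Hence no estimator is uniformly consistent.

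The bootstrap ladle needs much stronger signals.

**Theorem 5** *In a regular model with $\ell_1=O(\ell_d)$, fix $\varepsilon\in(0,1)$ and put*
$$t_n=\frac{\operatorname{tr}\Sigma_0}{n}\,\frac{\log n}{\log\log n}.$$
*For the bootstrap ladle:*

*(a) if $\ell_d\ge(1+\varepsilon)t_n$, then $\operatorname{pr}(\hat d=d)\to1$;*

*(b) if $\ell_d\le(1-\varepsilon)t_n$, then $\operatorname{pr}(\hat d=d)\to0$.*

In particular, in a regular model the bootstrap ladle fails for all bounded spikes, however large. These exact thresholds are proved only for PCA. They involve logarithmic scales, and we make no claim about moderate sample sizes.

## 7 Proofs

### 7.1 Elementary facts

Let $\hat P_k$ and $P_k^*$ project onto the columns of $\hat B_k$ and $B_k^*$. The number $|\det(\hat B_k^{\mathsf T}B_k^*)|$ is the product of the cosines of the principal angles. Hence, for any unit vector $v$ in the range of $\hat P_k$,
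$$|\det(\hat B_k^{\mathsf T}B_k^*)|\le\|P_k^*v\|,\qquad 1-|\det(\hat B_k^{\mathsf T}B_k^*)|\le\|(I-P_k^*)\hat B_k\|_F^2\le k\|\hat P_k-P^*_k\|^2. \tag{1}$$
The two subspaces may be interchanged.

If a bounded function of the data and one resample tends to zero in probability, then so does its average over the resamples, as one sees by taking expectations. We also use the bound of Davis & Kahan (1970): if the $d$th spectral gap of a symmetric matrix is $g>0$, a symmetric perturbation $W$ moves its leading rank-$d$ projection by at most $2\|W\|/g$.

Write $V=f_n^0(d)$ and $\mu=\min_{d<k\le K}f_n^0(k)$, so that $(K-d)\mu\le F\le K$. When $\mu,L>0$, the order $d$ is the unique minimizer of $g_n$ provided
$$\frac{V}{(K-d)\mu}<\frac{\hat\lambda_d-\hat\lambda_{d+1}}{L},\qquad \frac{\mu-V}{K}>\frac{\hat\lambda_{d+1}-\hat\lambda_{K+1}}{L}. \tag{2}$$
The first inequality excludes $k<d$, and the second excludes $k>d$.

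### 7.2 General matrices

*Proof of Theorem 1.* We compare in-sample and out-of-sample fit, an idea familiar from the estimation of prediction error (Efron, 1983).

By a dimension count, the range of $\hat P_{d+1}$ contains a unit vector $v$ with $v^{\mathsf T}A=0$. Choose it measurably. Put $u=v$ in the symmetric case and $u=\hat A^{\mathsf T}v/\|\hat A^{\mathsf T}v\|$ in the product case. With probability tending to one,
$$v^{\mathsf T}(E_nH)u\ge\hat s_{d+1}-\|R_n\|\ge c\alpha_n/2 .$$

Let $W=n^{-1}\sum_{i\in D}H(U_i)$, $P=P_K^*$ and $\zeta=\|(I-P)v\|$. Let $\Omega$ be $\|PWP\|$ in the symmetric case and $\|PW\|$ in the product case. In both cases
$$v^{\mathsf T}Wu\le\Omega+2\zeta\|W\|.$$
Write $E^*$ for expectation given the data. Then $E^*W=(1-1/n)^nE_nH$, and $(1-1/n)^n\ge1/4$. Therefore
$$c\alpha_n/8\le E^*\Omega+2(E^*\zeta^2)^{1/2}(E^*\|W\|^2)^{1/2}. \tag{3}$$

Given the resampling indices and the observations outside $D$, the projection $P$ is fixed and $W$ is a partial sum of independent centered terms. Jensen's inequality gives $E\Omega\le\omega_n$ and $E\|W\|^2\le\alpha_n^2$. Thus $E^*\Omega=o_P(\alpha_n)$ and $E^*\|W\|^2=O_P(\alpha_n^2)$, and (3) yields $1/E^*\zeta^2=O_P(1)$.

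For all $d<k\le K$ simultaneously, (1) gives
$$|\det(\hat B_k^{\mathsf T}B_k^*)|\le\|Pv\|\le1-\zeta^2/2.$$
The average of $\zeta^2$ over the $n$ resamples is $E^*\zeta^2+O_P(n^{-1/2})$, and the theorem follows. ∎

*Proof of Theorem 2.* In both cases $\|\hat M-M\|$ and $\|M^*-M\|$ are $o_P(\lambda_d)$. The Davis–Kahan bound and (1) give $V=o_P(1)$. Weyl's inequality, for eigenvalues or singular values of $\hat A$, gives $\max_{j>d}|\hat\lambda_j|=o_P(\lambda_d/K)$. Hence $L=\{1+o_P(1)\}\operatorname{tr}M$, which is of order $\lambda_d$.

The right side of the first inequality in (2) is therefore bounded away from zero, and that of the second is $o_P(1/K)$. By Theorem 1, both inequalities hold with probability tending to one. ∎

*Proof of Corollary 1.* Take $EX=0$. For SIR let $\psi_h=\{1(Y\in\text{slice }h)-p_h\}/p_h^{1/2}$, where $p_h$ is the slice probability. For CCA let $\psi=Y-EY$. Then $\psi$ is bounded and $E\psi\psi^{\mathsf T}$ has rank at least $d+1$. Put $A=EX\psi^{\mathsf T}$ and $H=X\psi^{\mathsf T}-A$. Since $\|A\|\le C$, the hypothesis implies $p=o(n)$.

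Let $\hat A$ have columns $\hat p_h^{1/2}(\bar X_h-\bar X)$ for SIR, and let $\hat A=\hat\Sigma_{XY}$ for CCA. The errors $\hat p_h-p_h$ and $\bar\psi$ are $O_P(n^{-1/2})$, while $\|\bar X\|$ and $\|E_nX\psi^{\mathsf T}\|$ are $O_P(1)$. Hence $\|R_n\|=O_P(n^{-1/2})$, and the same holds in a resample. Second moments in Frobenius norm give
$$\alpha_n^2\le Cp/n,\qquad\omega_n^2\le C/n,\qquad\|A^*-A\|^2=O_P(p/n).$$

Let $N$ project onto the null space of $M$, so that $E(NX\psi^{\mathsf T})=0$. Then
$$\frac np(NE_nH)^{\mathsf T}(NE_nH)=\frac1{np}\sum_{i,j}(X_i^{\mathsf T}NX_j)\psi_i\psi_j^{\mathsf T}.$$
The diagonal part tends to $\sigma^2E\psi\psi^{\mathsf T}$ in probability. Off-diagonal terms belonging to different unordered pairs are uncorrelated, and $E(X_1^{\mathsf T}NX_2)^2\le Cp$. The off-diagonal part thus has second moment $O(1/p)$.

Consequently $\alpha_n\ge c\sqrt{p/n}$, and $\hat s_{d+1}\ge c\sqrt{p/n}$ with probability tending to one. Theorem 2 applies. ∎

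### 7.3 A resolvent bound

The next lemma uses the leave-one-out method of Silverstein (1995) and Bai & Zhou (2008), applied only to the omitted observations.

**Lemma 1** *Let $\xi_1,\ldots,\xi_n$ be i.i.d. vectors with $E\xi\xi^{\mathsf T}=I$ that satisfy the moment assumption; their mean need not vanish. Let $T$ be nonrandom with $0\preceq T\preceq CI$, and let $0<\eta\le1$. Put*
$$S=n^{-1}\sum_j\xi_j\xi_j^{\mathsf T},\quad J=S-T,\quad G=(\mathrm i\eta-J)^{-1},\quad\beta=n^{-1}E\operatorname{tr}\{S\eta(J^2+\eta^2)^{-1}\}.$$
*If $D$ is a fixed nonempty set, and $x$ is a real vector with $\|x\|\le1$ depending only on $(\xi_j)_{j\notin D}$, then*
$$\eta E\|Gx\|^2\le\frac n{|D|\beta}+Cn^{-a/2}\eta^{-5}.$$

*Proof.* Let $G_j$ be $G$ with the term $\xi_j\xi_j^{\mathsf T}/n$ removed from $S$. Put $q_j=\xi_j^{\mathsf T}G_j\xi_j/n$ and $b_j=(1-q_j)^{-1}$. The Sherman–Morrison formula gives
$$G-G_j=n^{-1}b_jG_j\xi_j\xi_j^{\mathsf T}G_j,\qquad G\xi_j=b_jG_j\xi_j,\qquad b_j=1+\xi_j^{\mathsf T}G\xi_j/n. \tag{4}$$
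Let $|G|=(J^2+\eta^2)^{-1/2}$. Since $\xi_j\xi_j^{\mathsf T}/n\preceq S\preceq|J|+CI$,
$$|b_j|\le1+\big\||G|^{1/2}S|G|^{1/2}\big\|\le C/\eta .$$
By exchangeability, $b=Eb_j=1+n^{-1}E\operatorname{tr}(SG)$. Hence $\operatorname{Im}b=-\beta$.

Given $G_j$, the variable $q_j$ has mean $n^{-1}\operatorname{tr}G_j$ and variance at most $Cn^{-a}\eta^{-2}$. A rank-one perturbation changes the trace of a resolvent by at most $1/\eta$, so the Efron–Stein inequality gives $\operatorname{var}(n^{-1}\operatorname{tr}G_j)\le Cn^{-1}\eta^{-2}$. For an independent copy, $b_j-b_j'=b_jb_j'(q_j-q_j')$. It follows that
$$E|b_j-b|^2\le Cn^{-a}\eta^{-6}. \tag{5}$$

Now put
$$J_0=J-n^{-1}\sum_{j\in D}\xi_j\xi_j^{\mathsf T},\qquad G_0=(\mathrm i\eta-b|D|/n-J_0)^{-1}.$$
Then $\|G_0\|\le(\eta+\beta|D|/n)^{-1}$, and
$$G-G_0=n^{-1}\sum_{j\in D}G_0(\xi_j\xi_j^{\mathsf T}-bI)G.$$
For $j\in D$, the vector $\xi_j$ is independent of $(x,G_0,G_j)$. By (4),
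$$E\,x^{\mathsf T}G_0(\xi_j\xi_j^{\mathsf T}-bI)Gx=E\{(b_j-b)(x^{\mathsf T}G_0\xi_j)(\xi_j^{\mathsf T}G_jx)\}+bE\,x^{\mathsf T}G_0(G_j-G)x .$$
The first term is $O(n^{-a/2}\eta^{-5})$ by (5), Hölder's inequality and the fourth moment bound. The second is $O(n^{-1}\eta^{-5})$ by (4). Thus
$$|E\,x^{\mathsf T}Gx|\le n/(|D|\beta)+Cn^{-a/2}\eta^{-5}.$$
Finally, $\eta\|Gx\|^2=-\operatorname{Im}x^{\mathsf T}Gx$. ∎

### 7.4 Eigenvector variation in PCA and the deletion ladle

From here on take $EX=0$, and let $\Gamma$ hold the first $d$ eigenvectors of $\Sigma$.

*Proof of Theorem 3(a).* Choose a nonrandom $\eta$ with $1/\log n\le\eta=o\{(\log n)^{-5/8}\}$ such that
$$\mathcal E=\Big\{\max_{d<j\le K+1}|\hat\lambda_j-e_n|\le\ell_p\eta\Big\}$$
has probability tending to one. We use Lemma 1 in $\mathbb R^{p+1}$, with $\xi_j=(1,Z_j)$ and $T=\operatorname{diag}(0,e_n\Sigma^{-1})$. The constant coordinate preserves the moment assumption and accounts for centering.

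*Step 1: a lower bound on $\beta$.* Let $\mathcal C$ be the range of $\hat P_K-\hat P_d$. For $y\in\mathcal C$ put $y'=(-\bar Z^{\mathsf T}\Sigma^{1/2}y,\ \Sigma^{1/2}y)$. Direct multiplication gives
$$Jy'=\big(0,\ \Sigma^{-1/2}(\hat M-e_nI)y\big),\qquad y'^{\mathsf T}Sy'=y^{\mathsf T}\hat My .$$
Since $\|y'\|\ge\ell_p^{1/2}\|y\|$, on $\mathcal E$ we have
$$\|Jy'\|\le\eta\|y'\|. \tag{6}$$
By the Courant–Fischer theorem, the spectral projection $\Pi$ of $J$ for $[-\eta,\eta]$ then has rank $r\ge K-d$. All but $d+1$ eigenvalues of $T$ are at least $e_n/\ell_{d+1}$. For large $n$, therefore,
$$\operatorname{tr}(S\Pi)\ge(r-d-1)e_n/\ell_{d+1}-\eta r\ge cK .$$
As $\eta(J^2+\eta^2)^{-1}\succeq\Pi/(2\eta)$ and $S\succeq0$, we obtain $\beta\ge cK/(n\eta)$.

*Step 2: $\|y'\|=O_P(1)$, uniformly over unit vectors $y\in\mathcal C$.* Let $\Gamma_+=\operatorname{diag}(1,\Gamma)$, and write $y'=\Gamma_+h+u$ with $\Gamma_+^{\mathsf T}u=0$. Then $\|u\|^2\le\ell_{d+1}$ and
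$$(\Gamma_+^{\mathsf T}S\Gamma_+)h=\Gamma_+^{\mathsf T}Sy'-\Gamma_+^{\mathsf T}Su .$$
The fourth moment bound gives $\Gamma_+^{\mathsf T}S\Gamma_+\to I$ in probability, and
$$E\|S\Gamma_+\|_F^2\le d+1+n^{-1}E(\|\xi\|^2\|\Gamma_+^{\mathsf T}\xi\|^2)\le C.$$
Also $\|\Gamma_+^{\mathsf T}Sy'\|^2\le\|\Gamma_+^{\mathsf T}S\Gamma_+\|\,\hat\lambda_{d+1}$. Hence $\|h\|=O_P(1)$ uniformly.

*Step 3: near orthogonality.* Condition on the resampling indices. Under either scheme, $|D|\ge cn(\log n)^{-1/4}$ with probability tending to one. Let $x$ be a column of $B^*_{d+1}$ and put $x'=(0,\Sigma^{-1/2}x)$. This vector is bounded and depends only on observations outside $D$. Lemma 1 and Step 1 give
$$\eta^2E\|Gx'\|^2\le\frac{C\eta^2n^2}{|D|K}+Cn^{-a/2}\eta^{-4}\le C\eta^2(\log n)^{5/4}+o(1)\to0 .$$
By (6), on $\mathcal E$,
$$|x^{\mathsf T}y|=|(Gx')^{\mathsf T}(\mathrm i\eta-J)y'|\le2\eta\|Gx'\|\,\|y'\|.$$
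With Step 2, this shows that $\|(\hat P_K-\hat P_d)B^*_{d+1}\|\to0$ in probability.

The range of $B^*_{d+1}$ contains a unit vector $v$ with $\hat P_dv=0$. For every $d<k\le K$, (1) gives
$$|\det(\hat B_k^{\mathsf T}B_k^*)|\le\|\hat P_kv\|\le\|(\hat P_K-\hat P_d)B^*_{d+1}\|.$$
Averaging over the resamples completes the proof. ∎

*Proof of Theorem 3(b).* We use a relative form of the Davis–Kahan argument. Let $\mathbb Y$ be the centered $n\times p$ data matrix divided by $\sqrt n$. Its singular value decomposition gives
$$\mathbb Y=O\Lambda^{1/2}\hat B_d^{\mathsf T}+\mathbb Y_2,\qquad \Lambda=\operatorname{diag}(\hat\lambda_1,\ldots,\hat\lambda_d),\qquad\|\mathbb Y_2\|^2=\hat\lambda_{d+1},$$
where the columns of $O$ are orthonormal and orthogonal to $\mathbf 1$.

Let $\Pi$ project onto the span of $\mathbf 1$ and the coordinate vectors indexed by $D$. Up to a positive factor, which we drop, $M^*=\mathbb Y^{\mathsf T}(I-\Pi)\mathbb Y\preceq\hat M$. By permutation symmetry, $E^*\Pi$ acts on $\mathbf 1^\perp$ as multiplication by $m/(n-1)$. Thus $\chi=\|\Pi O\|_F^2$ satisfies $E^*\chi=dm/(n-1)$.

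Let $N$ hold the last $p-d$ eigenvectors of $M^*$, with eigenvalue matrix $\Lambda_2$, so that $\|\Lambda_2\|\le\hat\lambda_{d+1}$. Put $\Phi=N^{\mathsf T}\hat B_d\Lambda^{1/2}$. Computing $N^{\mathsf T}M^*\hat B_d\Lambda^{-1/2}$ in two ways gives
$$\Lambda_2\Phi\Lambda^{-1}=\Phi-\Phi O^{\mathsf T}\Pi O-N^{\mathsf T}\mathbb Y_2^{\mathsf T}\Pi O .$$
Hence $(\Delta-\chi)\|\Phi\|_F\le(\hat\lambda_{d+1}\chi)^{1/2}$. If $\chi\le\Delta/2$, then (1) gives
$$1-|\det(\hat B_d^{\mathsf T}B_d^*)|\le\|\Phi\|_F^2/\hat\lambda_d\le4\chi/\Delta^2.$$
If $\chi>\Delta/2$, the final bound exceeds one and holds trivially. Now apply $E^*$. ∎

*Proof of Theorem 4.* Theorem 3 gives $\mu\to1$ in probability and $V=O_P\{(\log n)^{-1/4}\Delta^{-2}\}=o_P(\Delta)$. This proves the claim for $\tilde d$.

For the ladle, partition $\hat M$ according to $\Gamma$ and its orthogonal complement. The first diagonal block has norm $O_P(\ell_1)$ and smallest eigenvalue at least $\ell_d\{1-o_P(1)\}$. The second has norm at most $C\|n^{-1}\sum_iZ_iZ_i^{\mathsf T}\|_F=O_P(\sqrt n)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence $\hat\lambda_1=O_P(K\hat\lambda_d)$, and $L=O_P(K\hat\lambda_d)$.

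Since $\hat\lambda_d-\hat\lambda_{d+1}=\Delta\hat\lambda_d$ and $V=o_P(\Delta)$, the first inequality in (2) holds with probability tending to one. So does the second, because crowding gives $L\ge cK$ and $\hat\lambda_{d+1}-\hat\lambda_{K+1}=o_P(1)$. ∎

The resampling scheme entered this proof only through $\mu\to1$ and $V=o_P(\Delta)$.

*Proof of Corollary 2.* Independence gives the moment assumption with $a=1$. Put
$$M_0=n^{-1}\sum_i\Sigma_0^{1/2}Z_iZ_i^{\mathsf T}\Sigma_0^{1/2},\qquad\Psi(x)=x+\frac xn\sum_j\frac{\tau_j}{x-\tau_j},\qquad e_n=\Psi(\theta_n),$$
and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $M_0$. Both $\theta_n$ and $e_n$ lie in $[c,C]$.

We use two published results for regular models. They are eigenvalue rigidity at a regular edge and the anisotropic law outside the spectrum (Knowles & Yin, 2017, Section 3; see also Bao, Pan & Zhou, 2015, for the square-root edge).

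- **Rigidity.** There are nonrandom $q_j$ with $e_n-q_j\asymp(j/n)^{2/3}$, uniformly in $j\le K+2$, such that $\max_{j\le K+2}|\nu_j-q_j|=o_P(n^{-1/2})$.
- **Anisotropic law.** Let $\theta_n+c\le x\le C$ and $z=\Psi(x)$. For nonrandom unit vectors $u,v$,
$$u^{\mathsf T}(z-M_0)^{-1}v=\frac xz\,u^{\mathsf T}(x-\Sigma_0)^{-1}v+o_P(1),\qquad u^{\mathsf T}(z-M_0)^{-1}\Sigma_0^{1/2}\bar Z=o_P(1).$$
The second relation is the off-diagonal block of that law, applied to $\mathbf 1/\sqrt n$.

The matrix $\Sigma-\Sigma_0$ is positive semidefinite of rank at most $d$, and centering subtracts a positive semidefinite matrix of rank one. Interlacing gives $\nu_{j+1}\le\hat\lambda_j\le\nu_{j-d}$ for $j>d$. Hence, whatever the spikes,
$$\hat\lambda_{d+1}=e_n+o_P(n^{-1/2}),\qquad e_n-\hat\lambda_{K+1}\asymp(\log n)^{-2/3}, \tag{7}$$
the latter with probability tending to one. Since $2/3>5/8$, crowding holds.

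It remains to verify the familiar separation of the spikes for the centered matrix. Take $x=\theta_n+\varepsilon/2$ and $z=\Psi(x)$. For $s>\theta_n$ we have $\Psi'(s)\ge1-(\theta_n/s)^2$, so $z\ge e_n+c$. Let $M_c$ be the centered version of $M_0$, and put $R=(z-M_c)^{-1}$. In the Sherman–Morrison formula for $R$, the denominator is at least one when $z>\nu_1$. The anisotropic law therefore gives
$$Q=\Gamma^{\mathsf T}R\Gamma=\frac{x}{z(x-\ell_{d+1})}I+o_P(1).$$

The matrix $z-\hat M$ is congruent to $z\Sigma_0\Sigma^{-1}-M_c$, and
$$z\Sigma_0\Sigma^{-1}-M_c\preceq z-M_c-z\rho\,\Gamma\Gamma^{\mathsf T},\qquad\rho=1-\ell_{d+1}/\ell_d.$$
On the columns of $R\Gamma$, the quadratic form on the right has matrix $Q-z\rho Q^2$. This is negative definite with probability tending to one, because $\ell_d\ge x+\varepsilon/2$ implies $\rho x/(x-\ell_{d+1})\ge1+c$. Thus $\hat\lambda_d>z$ and $\Delta\ge c$, and Theorem 4 applies. ∎

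### 7.5 The threshold of the bootstrap ladle

*Proof of Theorem 5.* By (7) and Theorem 3(a), $\mu\to1$ in probability. Let $w_i$ be the multiplicity of observation $i$ in one resample, and put $\kappa=\log n/\log\log n$, so that $t_n\asymp\kappa$. Fix a small $\delta\in(0,1/2)$, and let $\mathcal H=\{i:w_i>\delta\kappa\}$. Write $\mathbb Z$ and $\mathbb X$ for the matrices with rows $Z_i^{\mathsf T}$ and $X_i^{\mathsf T}$. A subscript selects rows.

*Step 1: a good event.* The following statements hold together with probability $1-O(n^{-c})$, where $c$ may depend on $\delta$ but $C$ does not.

(i) $\max_iw_i\le(1+\delta)\kappa$, and at least $d+1$ weights exceed $(1-\delta)\kappa$. Also $|\mathcal H|\le n^{1-\delta/2}$, $|D|\ge n/4$ and $\sum_iw_i^2\le3n$.

(ii) $\|\mathbb Z\|^2\le Cn$ and $\|\mathbb Z_{\mathcal H}\Sigma_0\mathbb Z_{\mathcal H}^{\mathsf T}/\operatorname{tr}\Sigma_0-I\|\le\delta$.

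(iii) $\|n^{-1}\sum_iw_i\Gamma^{\mathsf T}Z_iZ_i^{\mathsf T}\Gamma-I\|\le\delta$, $\|\Gamma^{\mathsf T}\bar Z^*\|^2\le\delta$ and $\sum_iw_i^2\|\Gamma^{\mathsf T}Z_i\|^2\le Cn$.

For (i), Stirling's formula gives $\operatorname{pr}(w_1>s\kappa)=n^{-s+o(1)}$ for fixed $s>0$. Apply Markov's and Chebyshev's inequalities, bounding variances by the negative association of multinomial counts (Joag-Dev & Proschan, 1983).

For (ii) and (iii), condition on weights satisfying (i). The bound on $\|\mathbb Z\|$ fails with exponentially small probability (Vershynin, 2018, Theorem 4.4.5). For a unit vector $u$, the vector $\mathbb Z_{\mathcal H}^{\mathsf T}u$ has independent, standardized, sub-Gaussian coordinates. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), its quadratic form in $\Sigma_0$ is within $\delta\operatorname{tr}\Sigma_0/2$ of $\operatorname{tr}\Sigma_0$, except with probability $2e^{-cp}$. A $1/4$-net of size $9^{|\mathcal H|}=e^{o(p)}$ completes (ii). Chebyshev's inequality gives (iii).

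Let $S^*$ be the bootstrap covariance matrix of the $Z_i$, and put $M_0^*=\Sigma_0^{1/2}S^*\Sigma_0^{1/2}$. On the good event,
$$\|M_0^*\|\le(1+\delta)^2t_n+C\delta\kappa,\qquad\lambda_d(M^*)\ge\lambda_d(M_0^*)\ge(1-\delta)^2t_n. \tag{8}$$
The upper bound follows by splitting the uncentered sum over $\mathcal H$ and its complement. For the lower bound, use $\Sigma\succeq\Sigma_0$, keep the $d+1$ largest weights, and allow one rank for centering.

*Step 2: part (a).* Partition $M^*$ according to $\Gamma$ and its complement. By (iii), the first diagonal block is at least $(1-2\delta)\ell_dI$. The second has norm at most $\|M_0^*\|$. For small $\delta$, (8) shows that their spectra are separated by at least $c\ell_d$.

We have $\|\bar Z^*\|\le n^{-1}\|\mathbb Z\|(\sum_iw_i^2)^{1/2}\le C$, and so
$$\|S^*\Gamma\|\le n^{-1}\|\mathbb Z\|\Big(\sum_iw_i^2\|\Gamma^{\mathsf T}Z_i\|^2\Big)^{1/2}+\|\bar Z^*\|^2\le C.$$
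The off-diagonal block therefore has norm at most $C\ell_1^{1/2}$. The Davis–Kahan bound gives $\|P_d^*-\Gamma\Gamma^{\mathsf T}\|=O(\ell_d^{-1/2})\to0$.

The same argument applies to $\hat M$, whose weights all equal one and whose second block is bounded. Thus $V\to0$ and $\Delta\to1$ in probability. The proof of Theorem 4 now gives (a).

*Step 3: below the threshold, $1-V$ is polynomially small.* Assume $\ell_d\le(1-\varepsilon)t_n$. Then $\ell_1=O(\kappa)$, so the good event is contained in $\mathcal A=\{\|\mathbb X\|^2\le Cn\kappa\}$. Define
$$\bar X_L=n^{-1}\sum_{i\notin\mathcal H}w_iX_i,\qquad M_L=n^{-1}\sum_{i\notin\mathcal H}w_iX_iX_i^{\mathsf T}-\bar X_L\bar X_L^{\mathsf T}\succeq0,\qquad R=M^*-M_L .$$
Put $r_0=(1-2\varepsilon/3)t_n$ and $r_1=(1-\varepsilon/3)t_n$. Restrict $M_L$ to vectors orthogonal to the first $d-1$ columns of $\Gamma$. By (ii), (iii), the Cauchy–Schwarz inequality and (8), for small $\delta$,
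$$\lambda_d(M_L)\le(1+\delta)\ell_d+C\delta\kappa\le r_0,\qquad\lambda_d(M^*)\ge r_1 .$$

Let $\Pi$ be the spectral projection of $M_L$ for $[0,r_0]$, let $N=\Pi M_L$, and let $\Theta$ be the diagonal matrix of the first $d$ eigenvalues of $M^*$. The eigenvalue equation gives $\Pi B_d^*\Theta=N\Pi B_d^*+\Pi RB_d^*$. Iterating on the good event,
$$\Pi B_d^*=\sum_{j\ge0}N^j\Pi RB_d^*\Theta^{-j-1}.$$
Since $I-\Pi$ has rank at most $d-1$, the smallest singular value of $\hat B_d^{\mathsf T}B_d^*$ is at most $\|\hat B_d^{\mathsf T}\Pi B_d^*\|$. Put $Y_j=\Pi(N/r_0)^j\hat B_d$, so that $\|Y_j\|\le1$. Then
$$|\det(\hat B_d^{\mathsf T}B_d^*)|\le r_1^{-1}\sum_{j\ge0}(r_0/r_1)^j\|RY_j\|. \tag{9}$$

On the good event, $\|\bar X^*\|$ and $\|\bar X_L\|$ are at most $C\kappa^{1/2}$, and $\|\bar X^*-\bar X_L\|\le C\kappa^{3/2}(|\mathcal H|/n)^{1/2}$. Consequently
$$\|RY_j\|\le C\kappa^{3/2}n^{-1/2}\|\mathbb X_{\mathcal H}Y_j\|_F+C\kappa^2(|\mathcal H|/n)^{1/2}. \tag{10}$$

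Condition on weights satisfying (i). Permuting the observations indexed by $\mathcal H\cup D$ preserves their joint law. It also leaves $\hat M$, $M_L$, $Y_j$ and $\mathcal A$ unchanged, because $M_L$ uses none of these observations. Therefore
$$E\big(\|\mathbb X_{\mathcal H}Y_j\|_F^21_{\mathcal A}\mid w\big)=\frac{|\mathcal H|}{|\mathcal H|+|D|}E\big(\|\mathbb X_{\mathcal H\cup D}Y_j\|_F^21_{\mathcal A}\mid w\big)\le C\kappa|\mathcal H| .$$
Insert this in (10) and (9), and add the probability that the good event fails:
$$E(1-V)=O(\kappa^2n^{-\delta/4})+O(n^{-c}).$$
Thus $1-V=O_P(n^{-c})$ for some $c>0$.

*Step 4: part (b).* With probability tending to one, $F\ge K/2$ and $L\le CK$. By (7) and Step 3,
$$g_n(d)-g_n(K)\ge\frac{\hat\lambda_{d+1}-\hat\lambda_{K+1}}{L}-\frac{1-V}{F}\ge\frac{c(\log n)^{-2/3}-O_P(n^{-c})}{K}.$$
The right side is positive with probability tending to one, and then $d$ does not minimize $g_n$. ∎
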